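\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of Convergence for\\ $H_\infty$ and Regret-Optimal Preview Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of two theorems of Liu and Seiler on control with disturbance preview. The plant is discrete-time, linear, time-invariant and stabilizable. The cost is quadratic, with a positive semidefinite state weight, a positive definite input weight, and no unobservable mode on the unit circle. The theorems state that, as the preview grows, the optimal $H_\infty$ level tends to that of the optimal non-causal controller and the optimal regret level tends to zero. We write the non-causal closed loop as a norm-convergent series whose partial sums are closed loops of preview controllers. Both limits then follow from the triangle inequality, with no formula for the cost or the regret. For a plant started at rest, a few more lines determine the optimal regret level up to a factor independent of the preview length. A scalar example illustrates the bounds.
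\end{abstract}

\section{INTRODUCTION}

This paper concerns discrete-time, linear time-invariant (LTI) systems in which the controller sees the disturbance $p$ steps in advance. The natural benchmark is the optimal non-causal controller, which sees the entire disturbance \cite{hassibi99,liu24}. One can compare the two by their worst-case gains, as in $H_\infty$ preview control \cite{kojima03,katoh04,tadmor05}. One can also compare them on each disturbance separately, as in regret-optimal control \cite{sabag21,goel23}.

Liu and Seiler \cite[Theorems 4 and 5]{liu26} proved that the gap closes in both senses as $p\to\infty$. They truncate the non-causal control law and expand the resulting excess cost, using a calculation from \cite{liu25}. The expansion contains three families of cross terms. These are bounded separately by rearranging double and triple sums.

Related estimates are known on finite horizons. Foster and Simchowitz \cite{foster20} truncate the non-causal law in their analysis of online control. Yu et al.\ \cite{yu20} and Zhang, Li and Li \cite{zhang21} prove regret bounds that decay exponentially in the prediction window. The route of \cite{foster20,zhang21} has two steps. Dynamic programming first gives an exact expression for the regret in terms of control errors, as in \cite[Lemma 1]{zhang21}. These errors are then estimated. Lin et al.\ \cite{lin21} instead compare trajectories of time-varying systems, using perturbation bounds for the underlying optimization problems.

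The closest precedent for our argument is due to Liu, Lessard and Seiler \cite[Theorem 5]{liu25}. They subtract the truncated closed loop from the non-causal one and show that, for a fixed disturbance, the control inputs converge uniformly in time. We use the same controller and the same subtraction.

Our observation is that this subtraction, measured in the induced $\ell_2$ norm, already proves both theorems of \cite{liu26}. Worst-case gain and worst-case regret are continuous functions of the closed-loop operator, so neither has to be computed. This removes both the cost expansion of \cite{liu26} and the regret formula of \cite{foster20,zhang21}. The only estimate left is the tail of a geometric series. The one control-theoretic result we quote without proof is the existence of the stabilizing Riccati solution, which is needed to define the benchmark. The classical fact that the benchmark is optimal is verified in the Appendix.

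\section{PROBLEM FORMULATION}

The plant and its performance output are
\begin{align}
\label{eq:plant}
x(t+1)=Ax(t)+B_dd(t)+B_uu(t),
\qquad
e(t)=\begin{bmatrix}Q^{1/2}x(t)\\ R^{1/2}u(t)\end{bmatrix},
\end{align}
with state $x(t)\in\R^{n_x}$, disturbance $d(t)\in\R^{n_d}$ and input $u(t)\in\R^{n_u}$. In the \emph{one-sided} setting, which is that of \cite{liu26}, time runs over $t\ge0$ and $x(0)=0$. In the \emph{two-sided} setting it runs over all integers. Statements and proofs apply to both settings unless we say otherwise. A \emph{trajectory} for $d\in\ell_2$ is a solution of \eqref{eq:plant} with $x,u\in\ell_2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $\ell_2$ norm, and $\|\cdot\|$ for induced norms.

A \emph{$p$-step preview controller} is a causal LTI system, static or dynamic, that produces $u(t)$ from the signal
\begin{align*}
i_p(t):=\{x(t),d(t),\dots,d(t+p)\}.
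\end{align*}
A stabilizing controller $K$ generates one trajectory for each $d\in\ell_2$. Its cost is
\begin{align*}
J(K,d):=\sum_t \left[x(t)^\top Qx(t)+u(t)^\top Ru(t)\right]=\|e\|_2^2 .
\end{align*}

\begin{assumption}
\label{as:main}
$Q\succeq0$, $R\succ0$, $(A,B_u)$ is stabilizable, and no unobservable mode of $(A,Q)$ lies on the unit circle.
\end{assumption}

These are the hypotheses of \cite{liu26}, except that $A$ may be singular. They imply that the discrete-time algebraic Riccati equation has a stabilizing solution; see \cite{desouza86}, which treats the dual filtering form. That is, there is a matrix $X\succeq0$ such that, with
\begin{align*}
H:=R+B_u^\top XB_u,\qquad K_v:=H^{-1}B_u^\top,\qquad K_x:=K_vXA,\qquad \tilde A:=A-B_uK_x,
\end{align*}
the spectral radius satisfies $\rho(\tilde A)<1$ and
\begin{align}
\label{eq:dare}
X=Q+A^\top X\tilde A .
\end{align}
In particular, $\|\tilde A^j\|=O(\alpha^j)$ for every $\alpha\in(\rho(\tilde A),1)$. The \emph{non-causal controller} $K_{nc}$ is the law
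\begin{align}
\label{eq:Knc}
u(t)=-K_xx(t)-\sum_{j=0}^\infty M_j\,d(t+j),
\qquad M_j:=K_v(\tilde A^\top)^jXB_d ,
\end{align}
as in \cite[Eq.~(7)]{liu26}. Its role as the benchmark rests on the following classical result; see \cite[Theorem 11.2.1]{hassibi99}, \cite[Theorem 1]{liu24}, or the Appendix.

\begin{theorem}
\label{thm:nc}
Under Assumption~\ref{as:main}, for each $d\in\ell_2$ the law \eqref{eq:Knc} generates a trajectory of least cost. Hence $J(K_{nc},d)\le J(K,d)$ for every stabilizing controller $K$.
\end{theorem}

\begin{definition}
The \emph{optimal regret level} $\gamma_{R,p}$ is the infimum of all $\gamma>0$ for which some stabilizing $p$-step preview controller $K$ satisfies
\begin{align*}
J(K,d)-J(K_{nc},d)<\gamma^2\|d\|_2^2\qquad\text{for all nonzero }d\in\ell_2 .
\end{align*}
\end{definition}

\section{BACKGROUND: $H_\infty$ CONTROL WITH PREVIEW}

The gain of a closed loop is the induced norm of its map from $d$ to $e$. Equivalently, it is the infimum of all $\gamma>0$ with $J(K,d)<\gamma^2\|d\|_2^2$ for all nonzero $d\in\ell_2$. Let $\gamma_{nc}$ be the gain obtained with $K_{nc}$. The \emph{optimal $H_\infty$ level} $\gamma_{\infty,p}$ is the infimum of the gain over stabilizing $p$-step preview controllers.

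The synthesis in \cite[Section III]{liu26} stores $d(t),\dots,d(t+p-1)$ in a chain of delays and treats $d(t+p)$ as the input. The $H_\infty$ norm of that augmented loop is the two-sided gain, because a time shift preserves the two-sided $\ell_2$ norm. The cost in \cite[Section II]{liu26}, on the other hand, is one-sided. The two conventions can give different numbers (Section~\ref{sec:example}), so we cover both. The same convention must be used for $\gamma_{\infty,p}$ and $\gamma_{nc}$. No result on $H_\infty$ synthesis is needed below.

\section{MAIN RESULTS}

Let $K_{2,p}$ be the law \eqref{eq:Knc} with the sum stopped at $j=p$. It is a static linear function of $i_p(t)$, and it is stabilizing because its closed-loop state matrix is $\tilde A$. This is the $H_2$ preview controller of \cite{liu25}, but we do not use its stochastic optimality. Let $T_p$ and $T_{nc}$ be the closed-loop maps $d\mapsto e$ for $K_{2,p}$ and $K_{nc}$.

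\begin{lemma}
\label{lem:series}
Under Assumption~\ref{as:main}, $T_p$ and $T_{nc}$ are bounded on $\ell_2$, and $\delta_p:=\|T_p-T_{nc}\|\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Substitute $u=-K_xx+w$ in \eqref{eq:plant}. The result is an LTI system with inputs $d,w$ and stable state matrix $\tilde A$. Thus $e=Fd+Gw$ for bounded operators $F$ and $G$ on $\ell_2$. Let $(Sd)(t):=d(t+1)$, so that $\|S\|\le1$. By \eqref{eq:Knc},
\begin{align*}
T_{nc}=F-G\sum_{j=0}^\infty M_jS^j,
\qquad
T_p=F-G\sum_{j=0}^pM_jS^j .
\end{align*}
The series converges in norm because $\|M_j\|$ decays geometrically, and
\begin{align}
\label{eq:tail}
\delta_p\le\|G\|\,\tau_p,\qquad\text{where}\quad \tau_p:=\sum_{j>p}\|M_j\| .
\end{align}
The tail $\tau_p$ tends to zero.
\end{proof}

The next two statements are Theorems 4 and 5 of \cite{liu26}.

\begin{theorem}
\label{thm:hinf}
Under Assumption~\ref{as:main}, $\displaystyle\lim_{p\to\infty}\gamma_{\infty,p}=\gamma_{nc}$.
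\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nc}, the definition of $\gamma_{\infty,p}$, and the triangle inequality, in that order,
\begin{align*}
\gamma_{nc}\le\gamma_{\infty,p}\le\|T_p\|\le\gamma_{nc}+\delta_p .
\end{align*}
Now apply Lemma~\ref{lem:series}.
\end{proof}

\begin{theorem}
\label{thm:regret}
Under Assumption~\ref{as:main}, $\displaystyle\lim_{p\to\infty}\gamma_{R,p}=0$. Moreover, given $\hat\epsilon>0$ and $r>0$, all sufficiently large $p$ satisfy
\begin{align}
\label{eq:ball}
0\le J(K_{2,p},d)-J(K_{nc},d)<\hat\epsilon\qquad\text{whenever }\|d\|_2\le r .
\end{align}
\end{theorem}

\begin{proof}
Square the inequality $\|T_pd\|_2\le\|T_{nc}d\|_2+\delta_p\|d\|_2$ and use $\|T_{nc}d\|_2\le\gamma_{nc}\|d\|_2$. With Theorem~\ref{thm:nc} for the lower bound, this gives
\begin{align*}
0\le J(K_{2,p},d)-J(K_{nc},d)\le\delta_p(2\gamma_{nc}+\delta_p)\,\|d\|_2^2
\qquad\text{for all }d\in\ell_2 .
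\end{align*}
Both claims follow because $\delta_p\to0$.
\end{proof}

This completes the proof of the convergence results. The upper bounds used only the stability of $\tilde A$ and the summability of the gains $M_j$. The lower bounds hold for every trajectory. The conclusions are therefore the same if one allows only static controllers, or if one admits nonlinear and time-varying controllers that generate $\ell_2$ trajectories.

In \cite[Theorem 5]{liu26}, the counterpart of \eqref{eq:ball} is printed for all nonzero $d\in\ell_2$, whereas its proof chooses $p$ after $d$ is fixed. Statement \eqref{eq:ball} contains that fixed-$d$ assertion. The reading in which one $p$ serves disturbances of every size is false, as Section~\ref{sec:example} shows.

The last result is a supplement and is not used above. It shows that the estimate \eqref{eq:tail} has the right order.

\begin{theorem}
\label{thm:rate}
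Under Assumption~\ref{as:main}, for all $p\ge0$,
\begin{align*}
\gamma_{R,p}\le\|G\|\,\tau_p
\qquad\text{and}\qquad
\gamma_{\infty,p}^2-\gamma_{nc}^2\le\|G\|^2\tau_p^2 .
\end{align*}
In the one-sided setting there is also a constant $c>0$, independent of $p$, with $\gamma_{R,p}\ge c\,\tau_p$.
\end{theorem}

\begin{proof}
For fixed $d$, the outputs $e$ of all trajectories form an affine subspace of $\ell_2$. By Theorem~\ref{thm:nc}, $e_{nc}:=T_{nc}d$ is its point of least norm, so $e-e_{nc}$ is orthogonal to $e_{nc}$. Every stabilizing $K$ therefore satisfies
\begin{align}
\label{eq:pyth}
J(K,d)-J(K_{nc},d)=\|e-e_{nc}\|_2^2 .
\end{align}
Taking $K=K_{2,p}$ and using \eqref{eq:tail} gives both upper bounds.

For the lower bound, fix $j>p$ and a unit vector $a$ with $|M_ja|=\|M_j\|$. Let $d$ equal $\pm a$ at time $j$ and zero at other times. A $p$-step preview controller chooses the same $u(0)$ for both signs, while $K_{nc}$ chooses $\mp M_ja$. For one of the signs, the two inputs differ by at least $\|M_j\|$. Hence \eqref{eq:pyth} gives
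\begin{align}
\label{eq:lower}
\gamma_{R,p}\ge\sqrt{\lambda_{\min}(R)}\;\sup_{j>p}\|M_j\| .
\end{align}
Every tail $(M_{p+1+k})_{k\ge0}$ lies in the finite-dimensional space of sequences $(K_v(\tilde A^\top)^kY)_{k\ge0}$ with $Y\in\R^{n_x\times n_d}$. This space does not depend on $p$, and on it the supremum norm and the sum norm are equivalent. So \eqref{eq:lower} implies $\gamma_{R,p}\ge c\,\tau_p$.
\end{proof}

In particular, $\gamma_{R,p}^2=O(\alpha^{2p})$ for every $\alpha\in(\rho(\tilde A),1)$, whereas the appendix of \cite{liu26} gives $O(\alpha^p)$. The doubled exponent is familiar from finite-horizon bounds such as \cite[Theorem 1]{zhang21}.

\section{EXAMPLE}
\label{sec:example}

Take $A=2$, $B_d=B_u=1$, $Q=0$ and $R=1$. Assumption~\ref{as:main} holds, and
\begin{align*}
X=3,\qquad K_x=\tfrac32,\qquad \tilde A=\tfrac12,\qquad M_j=\tfrac34\,2^{-j},\qquad \tau_p=\tfrac34\,2^{-p}.
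\end{align*}
The transfer function from $w$ to $u$ is $(z-2)/(z-\tfrac12)$. It has modulus $2$ on the unit circle, so $\|G\|=2$. In the one-sided setting, Theorem~\ref{thm:rate} and \eqref{eq:lower} give
\begin{align*}
\tfrac38\,2^{-p}\le\gamma_{R,p}\le\tfrac32\,2^{-p}.
\end{align*}

By the argument for \eqref{eq:lower}, an impulse of size $s$ and suitable sign at time $p+1$ forces a regret of at least $\tfrac{9}{64}4^{-p}s^2$ on any stabilizing $p$-step preview controller. This is unbounded in $s$. Hence the restriction $\|d\|_2\le r$ in \eqref{eq:ball} cannot be dropped, whichever preview controller is used.

The example also separates the two time settings. In the two-sided setting, $u=0$ and $x(t)=-\sum_{j\ge0}2^{-j-1}d(t+j)$ form a trajectory of zero cost, so $\gamma_{nc}=0$. In the one-sided setting, $K_{nc}$ answers a unit impulse at time $0$ with $u(0)=-\tfrac34$, so $\gamma_{nc}\ge\tfrac34$.

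\section{CONCLUSIONS}

Under Assumption~\ref{as:main}, the closed loops of the truncated non-causal laws are the partial sums of a norm-convergent series. This fact and the optimality of the benchmark yield the $H_\infty$ and regret limits of Liu and Seiler. In the one-sided setting, the sum of the norms of the discarded gains also gives the optimal regret level up to a constant factor. The argument concerns performance levels, and it makes no claim about convergence of the optimal $H_\infty$ control laws themselves.

\section*{APPENDIX}

Theorem~\ref{thm:nc} is quoted from the literature in \cite{liu26}. For completeness we verify it by the standard costate argument of optimal control \cite{bryson75}.

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Fix $d\in\ell_2$ and put $v(t):=\sum_{j\ge0}(\tilde A^\top)^jXB_d\,d(t+j)$. The law \eqref{eq:Knc} reads $u=-K_xx-K_vv$. Since $\rho(\tilde A)<1$, the signals $v$, $x$, $u$ and $\lambda:=Xx+\tilde A^\top v$ all lie in $\ell_2$. From \eqref{eq:plant} and $v(t)=XB_dd(t)+\tilde A^\top v(t+1)$ we get
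\begin{align*}
\lambda(t+1)=X\big(Ax(t)+B_uu(t)\big)+v(t).
\end{align*}
The control law, \eqref{eq:dare}, and $\tilde A^\top=A^\top-A^\top XB_uK_v$ now give
\begin{align*}
Ru(t)+B_u^\top\lambda(t+1)&=H\big(u(t)+K_xx(t)+K_vv(t)\big)=0,\\
Qx(t)+A^\top\lambda(t+1)&=(Q+A^\top X\tilde A)\,x(t)+\tilde A^\top v(t)=\lambda(t).
\end{align*}
Let $(x+\xi,u+\eta)$ be any trajectory for the same $d$, and let $e'$ be its output. Then $\xi(t+1)=A\xi(t)+B_u\eta(t)$, and so
\begin{align*}
\xi(t)^\top Qx(t)+\eta(t)^\top Ru(t)=\xi(t)^\top\lambda(t)-\xi(t+1)^\top\lambda(t+1).
\end{align*}
Sum over $t$. The left side gives $\langle e'-e,e\rangle$. The right side telescopes to zero, because $\xi,\lambda\in\ell_2$ and, in the one-sided setting, $\xi(0)=0$. Hence $\|e'\|_2^2=\|e\|_2^2+\|e'-e\|_2^2\ge\|e\|_2^2$.
\end{proof}

\end{document}
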